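# Exact conditions on the weights of the viscosity approximation method for split generalized equilibrium problems with a compact-valued nonexpansive mapping

Claude

*Autonomous unpublished manuscript*

**Abstract**
Phuengrattana and Klanarong proved that a viscosity iteration $x_{n+1}=\alpha_ng(x_n)+\beta_nx_n+\gamma_nz_n$ converges strongly to a common solution of a split generalized equilibrium problem, a variational inequality and a fixed point problem for a compact-valued nonexpansive mapping. We keep their monotonicity assumptions, nondegenerate inner step sizes, and the endpoint condition on the nonempty solution set, but we let $z_n$ be selected freely. In this setting we determine all weights in $(0,1)$ for which the iteration always converges strongly to the viscosity solution. The criterion allows $\beta_n$ or $\gamma_n$ to tend to zero, is one-sided in time, and contains a series test. We also find the exact criterion in each finite dimension $d\ge2$, which is strictly weaker. If the values of the mapping are only closed, bounded and convex, no weights work for all problems.

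**Keywords** Split generalized equilibrium problems · Variational inequality problems · Viscosity approximation method · Nonexpansive multivalued mappings · Necessary and sufficient conditions

**Mathematics Subject Classification** 47H04 · 47H09 · 47J25

## 1 Introduction

Throughout, $C$ and $Q$ are nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence.

Given $D:C\to H_1$, the *variational inequality problem* asks for $u\in C$ with
$$\langle Du,v-u\rangle\ge0,\quad\forall v\in C.\tag{1.1}$$
Its solutions form the set $VI(C,D)$. Given $F_1,\varphi_1:C\times C\to\mathbb R$, the *generalized equilibrium problem* asks for $u\in C$ with
$$F_1(u,v)+\varphi_1(u,v)\ge0,\quad\forall v\in C.\tag{1.2}$$
Its solutions form the set $GEP(F_1,\varphi_1)$. The *split generalized equilibrium problem* of Kazmi and Rizvi [9] couples (1.2) with a second such problem on $Q$ through a bounded linear operator $A:H_1\to H_2$. Its solution set is
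$$SGEP=\{u\in GEP(F_1,\varphi_1):Au\in GEP(F_2,\varphi_2)\}.$$

Halpern's method [7] finds a fixed point of a nonexpansive mapping by mixing each step with a fixed anchor. Moudafi's *viscosity approximation method* [12] replaces the anchor by the value of a contraction $g$. Phuengrattana and Klanarong [14] applied it to
$$\Gamma=F(S)\cap SGEP\cap VI(C,D),$$
where $F(S)$ is the fixed point set of a compact-valued nonexpansive mapping $S$. Their scheme, stated as (3.1) below, computes a point $y_n$ from $x_n$, selects $z_n\in Sy_n$, and sets $x_{n+1}=\alpha_ng(x_n)+\beta_nx_n+\gamma_nz_n$. Their strong convergence theorem [14, Theorem 3.1] requires slowly varying inner parameters, the selection rule
$$\|z_{n+1}-z_n\|\le\mathcal H(Sy_{n+1},Sy_n)+\varepsilon_n,\qquad\varepsilon_n\to0,\tag{1.3}$$
where $\mathcal H$ is the Hausdorff metric, and weights satisfying
$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\liminf\beta_n>0,\qquad\inf\gamma_n>0.\tag{1.4}$$

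For a fixed averaged single-valued mapping, the first two conditions in (1.4) are necessary and sufficient for Halpern's method; see Chidume and Chidume [3] and Suzuki [15]. Suzuki [16] studied the single-valued case without averaging. Maingé's technique [11] for quasi-nonexpansive mappings avoids comparing consecutive iterates. Conditions that compare $\alpha_n$ with a vanishing averaging coefficient have also been studied (see [6, 8]), and we regard the sufficiency of $\alpha_n=o(\beta_n\gamma_n)$ with $\sum\alpha_n=\infty$ as known. Other work treats inertia and adaptive steps [13] or vanishing resolvent parameters [18], which we do not consider. We know of no earlier characterization of the weights in the multivalued case.

We give such a characterization under Assumption 2.1 below, with (1.3) removed. When $\inf\gamma_n>0$, it says that the iteration converges to the viscosity solution for all data and all selections exactly when the following holds: $\alpha_n\to0$, $\sum\alpha_n=\infty$, and every set $E$ of indices that is not negligible for $\{\alpha_n\}$ (Definition 2.7) satisfies
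$$\sup_{n\in E}\frac{\beta_{n+m}}{\alpha_n}=\infty\ \text{ for some }m\ge0,\qquad\text{or}\qquad\sup_M\ \liminf_{n\in E}\sum_{m=0}^M\frac{\alpha_n}{\alpha_n+\beta_{n+m}}<\infty.$$
Theorem 3.1 also covers weights with $\inf\gamma_n=0$.

Only averaging at or after an anchoring step enters this criterion. The second alternative resembles the classical finite resistance test for transience of a network on a half-line [5]. It gives convergence in cases where $\alpha_n$ is not small compared with any fixed number of neighbouring coefficients $\beta_{n+m}$. Both features disappear in finite dimensions (Theorem 3.5).

## 2 Preliminaries

We write $K(C)$ for the nonempty compact subsets of $C$ and $P_C$ for the metric projection. A multivalued mapping $S$ is *nonexpansive* if $\mathcal H(Sx,Sy)\le\|x-y\|$, and $F(S)=\{x:x\in Sx\}$. A mapping $D$ is *$\tau$-inverse strongly monotone* if $\langle Dx-Dy,x-y\rangle\ge\tau\|Dx-Dy\|^2$. In that case, for $0<\lambda<2\tau$, the mapping $P_C(I-\lambda D)$ is nonexpansive and has fixed point set $VI(C,D)$.

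**Assumption 2.1** The data satisfy the following conditions.

1. Each of $\Phi_1=F_1+\varphi_1$ and $\Phi_2=F_2+\varphi_2$ vanishes on the diagonal, is convex and lower semicontinuous in its second argument, and satisfies $\Phi(x,y)+\Phi(y,x)\le0$ and $\limsup_{t\downarrow0}\Phi(tv+(1-t)x,y)\le\Phi(x,y)$.
2. $A$ is bounded and linear, $L>0$ satisfies $L\ge\|A\|^2$, and $D$ is $\tau$-inverse strongly monotone for some $\tau>0$.
3. $S:C\to K(C)$ is nonexpansive, $\Gamma\ne\emptyset$, and $Sq=\{q\}$ for all $q\in\Gamma$.
4. $g:C\to C$ is a contraction with coefficient $k\in(0,1)$.
5. $\inf r_n>0$, $\ 0<\inf\lambda_n\le\sup\lambda_n<2\tau$, and $0<\inf\xi_n\le\sup\xi_n<2/L$.

**Lemma 2.2** ([2, 4]) *For $r>0$ and $x\in H_1$ there is exactly one $u=T_r^1x\in C$ such that $\Phi_1(u,v)+\frac1r\langle v-u,u-x\rangle\ge0$ for all $v\in C$. The mapping $T_r^1$ is firmly nonexpansive and has fixed point set $GEP(F_1,\varphi_1)$. The same holds for the resolvent $T_r^2:H_2\to Q$ of $\Phi_2$.*

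Let $T_r$ be either resolvent and let $0<r\le s$. Adding the defining inequalities of $T_rx$ and $T_sx$ gives $\|T_sx-T_rx\|^2\le(1-\frac rs)\langle T_sx-T_rx,T_sx-x\rangle$. Hence
$$\|x-T_rx\|\le2\|x-T_sx\|.\tag{2.1}$$
The same computation proves (2.1) for $T_rx=P_C(x-rDx)$.

**Lemma 2.3** ([1, 17])

(i) *If $T$ is a single-valued nonexpansive mapping on a closed convex set, $x^j\rightharpoonup v$ and $x^j-Tx^j\to0$, then $Tv=v$.*

(ii) *If $s_n\ge0$ and $s_{n+1}\le(1-t_n)s_n+t_n\delta_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup\delta_n\le0$, then $s_n\to0$.*

The next lemma comes from Lami Dozo's demiclosedness argument [10].

**Lemma 2.4** *Let $S:C\to K(C)$ be nonexpansive and let $z^j\in Sy^j$. Suppose that $y^j\rightharpoonup v$, $z^j\rightharpoonup v'$, $\|y^j-v\|\to\rho$ and $\|z^j-v'\|\to\rho'$. Then $\rho'^2+\operatorname{dist}(v',Sv)^2\le\rho^2$.*

*Proof* Choose $\zeta^j\in Sv$ with $\|z^j-\zeta^j\|\le\|y^j-v\|$. Along a subsequence, $\zeta^j\to\zeta\in Sv$. Then $\rho^2\ge\lim\|z^j-\zeta\|^2=\rho'^2+\|v'-\zeta\|^2$. □

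**Lemma 2.5** *Under Assumption 2.1, put $U_n=P_C(I-\lambda_nD)T^1_{r_n}(I-\xi_nA^*(I-T^2_{r_n})A)$.*

(i) *There is $c_0>0$ such that, for all $n$, $x\in C$, $\zeta\in SU_nx$ and $q\in\Gamma$,*
$$\|\zeta-q\|^2\le\|U_nx-q\|^2\le\|x-q\|^2-c_0\|x-U_nx\|^2.$$

(ii) *If $x^j\in C$, $x^j\rightharpoonup v$, $z^j\in SU_{\nu_j}x^j$ for some indices $\nu_j$, and $z^j-x^j\to0$, then $v\in\Gamma$.*

(iii) *$\Gamma$ is closed and convex, so there is a unique point $z$ with $z=P_\Gamma g(z)$.*

*Proof* Put $x'=x-\xi_nA^*(I-T^2_{r_n})Ax$, $u=T^1_{r_n}x'$ and $y=U_nx$. Since $I-T^2_{r_n}$, $T^1_{r_n}$ and $P_C$ are firmly nonexpansive,
$$\begin{aligned}
\|x'-q\|^2&\le\|x-q\|^2-\xi_n(2-\xi_nL)\|(I-T^2_{r_n})Ax\|^2,\\
\|u-q\|^2&\le\|x'-q\|^2-\|x'-u\|^2,\\
\|y-q\|^2&\le\|u-q\|^2-\lambda_n(2\tau-\lambda_n)\|Du-Dq\|^2-\|u-y-\lambda_n(Du-Dq)\|^2.
\end{aligned}$$
The bounds on $\xi_n$ and $\lambda_n$ therefore give $c_0>0$ with
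$$\|x-q\|^2-\|y-q\|^2\ge c_0\big(\|(I-T^2_{r_n})Ax\|+\|x-x'\|+\|x'-u\|+\|u-y\|\big)^2.\tag{2.2}$$
Also $\|\zeta-q\|\le\mathcal H(Sy,Sq)\le\|y-q\|$. This proves (i).

In (ii), the left side of (2.2) at $x=x^j$, $n=\nu_j$ is at most $\|x^j-q\|^2-\|z^j-q\|^2\to0$. So the four norms on the right tend to zero. Apply (2.1) with the fixed parameters $\inf r_n$ and $\inf\lambda_n$, and then Lemma 2.3(i). This gives $v\in SGEP\cap VI(C,D)$. Since $z^j-U_{\nu_j}x^j\to0$, Lemma 2.4 applies along a subsequence with $v'=v$ and $\rho'=\rho$. Thus $v\in Sv$.

For (iii), $F(S)$ is closed, and $SGEP$ and $VI(C,D)$ are closed and convex. Let $x$ lie on the segment between $q,q'\in\Gamma$. Every $\zeta\in Sx$ satisfies $\|\zeta-q\|\le\|x-q\|$ and $\|\zeta-q'\|\le\|x-q'\|$, which forces $\zeta=x$. □

A *test problem* in a Hilbert space $H$ has $H_1=H_2=H$, $C=Q$ equal to the closed unit ball, $A=I$, zero bifunctions, $D=0$, a constant $g$, and $r_n=\lambda_n=\xi_n=\tau=L=1$. Then $U_n$ is the identity on $C$ and $\Gamma=F(S)$.

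**Lemma 2.6** *Let $V_n$ be linear operators on $H$ of norm at most one, with $\sup_n\langle V_nx,x\rangle<\|x\|^2$ for each $x\ne0$. Then $Sx=\overline{\operatorname{conv}}\{V_nx:n\ge1\}$ is a nonexpansive multivalued self-mapping of the closed unit ball, and $F(S)=S0=\{0\}$. If $\{V_nx\}$ is relatively compact, then $Sx$ is compact.*

*Proof* Every convex combination of the $V_n$ has norm at most one, so $S$ is a nonexpansive self-mapping of the ball. For $x\ne0$, the functional $\langle\cdot,x\rangle$ strictly separates $x$ from $Sx$. Finally, a relatively compact set has compact closed convex hull. □

We now fix notation for the weights. Let $\alpha_n,\beta_n,\gamma_n\in(0,1)$ have sum one, and put $\theta_n=\beta_n\gamma_n$. We write $\alpha(J)=\sum_{n\in J}\alpha_n$, and similarly for other sequences. An *interval* is a finite set of consecutive positive integers. The symbol $\liminf_{i\in E}$ refers to $i\to\infty$ within $E$.

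**Definition 2.7** An index $n$ is *long* if $\gamma_n\ge\frac12$, and *short* otherwise. A *cell partition* consists of intervals $J_i=\{n_i,\dots,n_{i+1}-1\}$, where $1=n_1<n_2<\cdots$, such that every long index is the first index of its cell and
$$0<\inf_i\gamma(J_i)\le\sup_i\gamma(J_i)<\infty.$$
For such a partition we put
$$a_i=\alpha(J_i),\qquad\Theta_i=\theta(J_i),\qquad b_i=\theta_{n_i}.$$
A *block* is an interval $\mathcal B$ with $a(\mathcal B)\le1$. A set $E\subset\mathbb N$ is *negligible* if $a(E\cap\mathcal B_j)\to0$ for every sequence of blocks with $\min\mathcal B_j\to\infty$.

A cell partition exists whenever $\sum\gamma_n=\infty$. To build one, cut $\mathbb N$ before each long index. Within each piece, close a cell as soon as its $\gamma$-sum reaches $\frac12$, and attach any remainder to the preceding cell of that piece. If the first piece has $\gamma$-sum below $\frac12$, keep it as one cell. All other cells have $\gamma$-sum in $[\frac12,\frac32]$. If $\inf\gamma_n>0$, one may simply take $J_i=\{i\}$.

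We shall use two elementary bounds:
$$\beta_n\le2\theta_n\ \text{ if $n$ is long},\qquad\gamma_n\le4\theta_n\ \text{ if $n$ is short and }\alpha_n\le\tfrac14.\tag{2.3}$$

## 3 Main results

We first characterize the weights that give strong convergence in all Hilbert spaces.

**Theorem 3.1** *Let $\alpha_n,\beta_n,\gamma_n\in(0,1)$ with $\alpha_n+\beta_n+\gamma_n=1$. For data satisfying Assumption 2.1 and $x_1\in C$, let*
$$\begin{cases}u_n=T^1_{r_n}(I-\xi_nA^*(I-T^2_{r_n})A)x_n,\\ y_n=P_C(u_n-\lambda_nDu_n),\\ x_{n+1}=\alpha_ng(x_n)+\beta_nx_n+\gamma_nz_n,\qquad z_n\in Sy_n.\end{cases}\tag{3.1}$$
*The following statements are equivalent.*

(i) *For all such data, all $x_1$ and all selections $z_n$, the sequence $\{x_n\}$ converges strongly to $z=P_\Gamma g(z)$.*

(ii) *Statement (i) holds for the test problems in $\ell^2$ that satisfy Assumption 2.1 and in which $S$ has convex values.*

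(iii) *We have $\sum\alpha_n=\sum\gamma_n=\infty$. Moreover, for some (equivalently, every) cell partition, $a_i\to0$ and each non-negligible set $E$ satisfies at least one of the following conditions:*

$$\sup_{i\in E}\frac{\Theta_{i+m}}{a_i}=\infty\quad\text{for some }m\ge0;\tag{W1}$$

$$\sup_{M}\ \liminf_{i\in E}\ \sum_{m=0}^M\frac{a_i}{a_i+b_{i+m}}<\infty.\tag{W2}$$

*Proof* Clearly (i) implies (ii). Steps 1–4 derive (i) from (iii) for one partition. Steps 5–7 derive (iii) for every partition from (ii).

**Step 1.** *Estimates valid for all weights.*

Put $\kappa=1-k$ and $d_n=\|x_n-z_n\|$. Choose $R>0$ with $R\ge\|x_1-z\|$ and $\kappa R\ge\|g(z)-z\|$. By Lemma 2.5(i) and induction, $x_n$, $z_n$ and $g(x_n)$ lie within distance $R$ of $z$. In particular,
$$\|x_{n+1}-x_n\|\le2R\alpha_n+\gamma_nd_n.\tag{3.2}$$
The vector $x_{n+1}-z-\alpha_n(g(z)-z)$ has norm at most $(1-\kappa\alpha_n)\|x_n-z\|$. Hence
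$$\|x_{n+1}-z\|^2\le(1-\kappa\alpha_n)\|x_n-z\|^2+2\alpha_n\langle g(z)-z,x_{n+1}-z\rangle.\tag{3.3}$$

Let $X$ be the closed convex hull of $\{z,x_1,x_2,\dots\}$. It is separable, weakly compact and weakly metrizable. Let $\{q_l\}_{l\ge1}$ be dense in $\Gamma_0=\Gamma\cap X$. For $q\in\Gamma_0$ put
$$\psi_n(q)=\|x_n-q\|^2-\|z_n-q\|^2\ge0,\qquad\Psi_n=\sum_{l\ge1}2^{-l}\psi_n(q_l).$$
Each $\psi_n$ is $4R$-Lipschitz. So if $\Psi_n\to0$ along a subsequence, then $\psi_n(q)\to0$ along it for every $q\in\Gamma_0$.

Expanding the squared norm of the convex combination in (3.1) gives
$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2+4R^2\alpha_n-\gamma_n\psi_n(q)-\theta_nd_n^2.$$
Average over the $q_l$ with weights $2^{-l}$ and sum over an interval $J$. This yields
$$\sum_{n\in J}(\theta_nd_n^2+\gamma_n\Psi_n)\le4R^2(1+\alpha(J)).\tag{3.4}$$

**Step 2.** *Assume (iii). It suffices to show that, for every $\varepsilon>0$, the set*
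$$G_\varepsilon=\{i:\langle g(z)-z,x_{n+1}-z\rangle\ge\varepsilon\text{ for some }n\in J_i\}$$
*is negligible.*

Put $s_n=\max\{0,\|x_n-z\|^2-2\varepsilon/\kappa\}$. By (3.3),
$$s_{n+1}\le(1-\kappa\alpha_n)s_n+2R^2\alpha_n\mathbf 1_{G_\varepsilon}(i),\qquad n\in J_i.$$
Since $a_i\to0$ and $\sum a_i=\infty$, a tail of $\mathbb N$ splits into consecutive blocks $\mathcal B_j$ with $a(\mathcal B_j)\ge\frac12$. Let $s^{(j)}$ be the value of $s_n$ at $n=n_{\min\mathcal B_j}$. If $G_\varepsilon$ is negligible, then $s^{(j+1)}\le e^{-\kappa/2}s^{(j)}+o(1)$, and the intermediate values are at most $s^{(j)}+o(1)$. Thus $s_n\to0$. As $\varepsilon$ is arbitrary, $x_n\to z$.

**Step 3.** *Put $\Delta_i=\sum_{n\in J_i}(\theta_nd_n^2+\gamma_n\Psi_n)$. Let $E\subset G_\varepsilon$ be infinite, and suppose that $\Delta_{i+m}\to0$ along $E$ for each $m\ge0$. Then*
$$\liminf_{i\in E}\ \min_{n\in J_{i+m}}d_n>0\quad\text{for every }m\ge0,\tag{3.5}$$
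$$\lim_{M\to\infty}\ \liminf_{i\in E}\ \sum_{m=0}^Md_{n_{i+m}}=\infty.\tag{3.6}$$

Let $i$ tend to infinity through any sequence in $E$. After passing to a subsequence, we have for every $m\ge0$
$$x_{n_{i+m}}\rightharpoonup v_m\in X,\qquad\|x_{n_{i+m}}-v_m\|\to\rho_m,\qquad d_{n_{i+m}}\to\bar d_m.$$
All indices of a cell other than the first are short. For large $l$, the bounds (2.3) and (3.2) and the Cauchy–Schwarz inequality give
$$\sum_{n\in J_l\setminus\{n_l\}}\|x_{n+1}-x_n\|\le2Ra_l+2\sqrt{\gamma(J_l)\Delta_l}.$$
Consequently, for each $m$,
$$\max_{n\in J_{i+m}}\|x_{n+1}-x_{n_{i+m+1}}\|\to0.\tag{3.7}$$
It follows that $\|v_{m+1}-v_m\|\le\bar d_m$ and $\langle g(z)-z,v_1-z\rangle\ge\varepsilon$. Since $z=P_\Gamma g(z)$, we have $v_1\notin\Gamma$.

We claim that $\|v_{m+1}-q\|\ge\|v_m-q\|$ for all $q\in\Gamma_0$. Fix $m$ and write $n=n_{i+m}$. If $\gamma_nd_n\to0$ along a subsequence, then $v_{m+1}=v_m$ by (3.2) and (3.7).

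Otherwise both $\gamma_n$ and $d_n$ are eventually bounded away from zero. Then $\Delta_{i+m}\to0$ forces $\beta_n\to0$ and $\Psi_n\to0$. Hence $z_n-x_{n_{i+m+1}}\to0$ by (3.7), and $y_n-x_n\to0$ by Lemma 2.5(i). Lemma 2.4 now gives $\rho_{m+1}\le\rho_m$. On the other hand, $\psi_n(q)\to0$ means that
$$\rho_m^2+\|v_m-q\|^2=\rho_{m+1}^2+\|v_{m+1}-q\|^2.$$
This proves the claim. Therefore
$$\operatorname{dist}(v_m,\Gamma_0)\ge\operatorname{dist}(v_1,\Gamma_0)>0,\qquad m\ge1.\tag{3.8}$$

Suppose that (3.5) fails for some $m$. Start the argument above with a sequence along which $d_n\to0$ for suitable $n\in J_{i+m}$. By (3.2) and (3.7), these $x_n$ converge weakly to $v_{m+1}$. Lemma 2.5(ii) gives $v_{m+1}\in\Gamma_0$, contrary to (3.8).

Suppose that (3.6) fails. Then there are $i_M\in E$ with $i_M\to\infty$ such that the sums $\sum_{m\le M}d_{n_{i_M+m}}$ are bounded. Starting with this sequence, we get $\sum\bar d_m<\infty$, so $v_m$ converges strongly to some $v\in X$. Since $X$ is weakly metrizable, a diagonal choice gives indices $\nu_m$ with $x_{\nu_m}\rightharpoonup v$ and $d_{\nu_m}\to0$. Lemma 2.5(ii) gives $v\in\Gamma_0$, again contrary to (3.8).

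**Step 4.** *Each $G_\varepsilon$ is negligible.*

Suppose not. Then there are $\eta>0$ and disjoint blocks $\mathcal B_j$ with $\min\mathcal B_j\to\infty$ and $a(G_\varepsilon\cap\mathcal B_j)\ge4\eta$. Since $a_i\to0$, we may assume that $\mathcal B_j^+=\mathcal B_j+\{0,\dots,j\}$ satisfies $a(\mathcal B_j^+)\le2$. By (3.4), $\Delta(\mathcal B_j^+)\le K_0:=12R^2$. Put
$$E_j=\{i\in G_\varepsilon\cap\mathcal B_j:\Delta_{i+m}\le2^mK_0a_i/\eta\ \text{ for }0\le m\le j\},\qquad E=\bigcup_jE_j.$$
The condition with index $m$ removes $a$-mass at most $2^{-m}\eta$, so $a(E_j)\ge2\eta$. Step 3 applies to $E$. Since $\Theta_l\min_{n\in J_l}d_n^2\le\Delta_l$, (3.5) gives
$$\sup_{i\in E}\Theta_{i+m}/a_i<\infty\quad\text{for every }m\ge0.\tag{3.9}$$
In particular, $\Lambda=\sup_{i\in E}b_i/a_i$ is finite and positive.

We next remove a small part of $E$ so that (W2) fails as well. By (3.6) and the boundedness of $d_n$, we can choose recursively $1=m_1<m_2<\cdots$ and $j_l\ge m_{l+1}$ such that
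$$\Big(\sum_{m_l\le m<m_{l+1}}d_{n_{i+m}}\Big)^2\ge\frac{2^lm_lK_0}{\Lambda\eta}\qquad(j\ge j_l,\ i\in E_j).$$
For $j\ge j_l$ let
$$Y=Y_{j,l}=\Big\{i\in E_j:\sum_{m_l\le m<m_{l+1}}\frac{a_i}{b_{i+m}}\le\frac1{2\Lambda}\Big\}.$$
Since $b_{i+m}d_{n_{i+m}}^2\le\Delta_{i+m}$, the Cauchy–Schwarz inequality gives
$$\sum_{m_l\le m<m_{l+1}}\Delta_{i+m}\ge\frac{2^{l+1}m_lK_0}{\eta}\,a_i,\qquad i\in Y.\tag{3.10}$$

To sum these inequalities we must control their overlap. Let $Y'$ consist of those $i\in Y$ whose $m_l$-th successor $i'$ in $Y$ exists and satisfies $i'-i<m_{l+1}$. For such $i$ we also have $i'-i\ge m_l$, so
$$\Lambda a_{i'}\ge b_{i'}\ge2\Lambda a_i.$$
The map $i\mapsto i'$ is injective, and hence $a(Y')\le a(Y)/2$.

Any $m_{l+1}$ consecutive integers contain at most $m_l$ elements of $Y\setminus Y'$. So when (3.10) is summed over $Y\setminus Y'$, each term on the left occurs at most $m_l$ times, and its index lies in $\mathcal B_j^+$. The sum is therefore at most $m_lK_0$. This gives
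$$a(Y)\le2a(Y\setminus Y')\le2^{-l}\eta.$$

Let $E_j^*$ be $E_j$ with all the sets $Y_{j,l}$, $j_l\le j$, removed. Then $a(E_j^*)\ge\eta$, so $E^*=\bigcup_jE_j^*$ is not negligible. The function $t/(1+t)$ is increasing and subadditive on $[0,\infty)$. Hence, for each $l$ and all large $i\in E^*$,
$$\sum_{m_l\le m<m_{l+1}}\frac{a_i}{a_i+b_{i+m}}\ge\frac1{1+2\Lambda}.$$
Thus $E^*$ violates (W2), and by (3.9) it violates (W1). This contradicts (iii), and (i) follows.

**Step 5.** *Assume (ii). Then $\sum\alpha_n=\sum\gamma_n=\infty$, and $a_i\to0$ for every cell partition.*

Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$. For $Sx=\{x\}$, $g=0$ and $x_1=e_0$, we have $x_{n+1}=(1-\alpha_n)x_n$ and $z=0$. Hence $\sum\alpha_n=\infty$.

For $Sx=\{0\}$, $g=e_0$ and $x_1=0$, we have $x_n=s_ne_0$, where $0\le s_n\to0$ and $s_{n+1}-s_n=\alpha_n(1-s_n)-\gamma_ns_n$. Given $\delta\in(0,\frac12)$, summation shows that
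$$\alpha(J)\le2\delta(1+\gamma(J))$$
for all intervals $J$ with $\min J$ large. The other two assertions follow.

**Step 6.** *Suppose that a non-negligible set $E$ violates both (W1) and (W2). We construct a mapping $S$ from $E$.*

Put $\Lambda_m=1+\sup_{i\in E}\Theta_{i+m}/a_i$. For each fixed $m$, we have $\Theta_{i+m}\to0$ along $E$. By (2.3), a late cell $J_l$ with no long index has $\Theta_l\ge\gamma(J_l)/4$. Hence $n_{i+m}$ is long for all large $i\in E$.

The even or the odd elements of $E$ form a non-negligible set, which still violates (W1) and (W2). After passing to this set and deleting finitely many elements, we may assume that:

- $E$ contains no two consecutive integers;
- $n_i$ and $n_{i+1}$ are long for all $i\in E$;
- $a_l\le\frac14$ for all $l\ge\min E$.

For $i\in E$ and $m\ge1$, let $c_{i,m}=a_i/(a_i+b_{i+m})$ if $n_{i+m}$ is long, and $c_{i,m}=0$ otherwise. In the first case $c_{i,m}\ge1/\Lambda_m$. Put $Z_{i,0}=1$ and $Z_{i,m}=1+c_{i,1}+\dots+c_{i,m}$. The failure of (W2) gives
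$$\lim_{M\to\infty}\liminf_{i\in E}Z_{i,M}=\infty.\tag{3.11}$$

Let $N=n_{\min E}$. Put $t_n=1$ for $n\le N$ and $\sigma_n=0$ for $n<N$. For $n\ge N$, let $J_l$ be the cell containing $n$, and write $l=i+m$, where $i$ is the largest element of $E$ not exceeding $l$. Define
$$t_{n+1}=\log Z_{i,m},\qquad\sigma_n=\begin{cases}1,&n\text{ long},\\1-2^{-m}/\Lambda_m,&n\text{ short}.\end{cases}$$
Then $t_{n+1}\le t_n+1$ for all $n$, and $t_{n+1}=t_n$ for short $n$.

The quantity $1-\sigma_n+|t_{n+1}-t_n|$ equals $1$ for $n<N$. For $n\ge N$ it is at least

- $2^{-m}/\Lambda_m$, if $n$ is short;
- $\log(1+1/(m\Lambda_m))$, if $n$ is long and $m\ge1$;
- $\log(1+1/\Lambda_1)$, if $n$ is long and $m=0$, by the first two properties of $E$.

Fix $t>0$. By (3.11), the inequality $t_n\le t$ forces $m$ to stay bounded, apart from finitely many $n$. Therefore
$$\inf\{1-\sigma_n+|t_{n+1}-t_n|:t_n\le t\}>0.\tag{3.12}$$

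Define $w:[0,\infty)\to\ell^2$ by
$$w(l\pi/2+s)=(\cos s)e_l+(\sin s)e_{l+1},\qquad l=0,1,\dots,\quad0\le s\le\pi/2.$$
This curve is injective and $1$-Lipschitz. It consists of unit vectors with nonnegative coordinates, and $w(t)\rightharpoonup0$ as $t\to\infty$. Put $w_n=w(t_n)$ and
$$V_nx=\sigma_n\langle x,w_n\rangle w_{n+1}.$$

Every sequence of indices has a subsequence of one of two kinds. In the first, $t_n\to\infty$, and then $V_nx\to0$. In the second, $(t_n,t_{n+1},\sigma_n)\to(t,t',\sigma)$, where $\sigma<1$ or $t\ne t'$ by (3.12). Then $V_nx\to\sigma\langle x,w(t)\rangle w(t')$. For $x\ne0$, the inner product of this limit with $x$ is less than $\|x\|^2$, because $w(t)$ and $w(t')$ are linearly independent when $t\ne t'$.

So $\{V_nx\}$ is relatively compact, and $\sup_n\langle V_nx,x\rangle<\|x\|^2$ for $x\neq0$. Lemma 2.6 provides a nonexpansive $S$ with compact convex values and $F(S)=S0=\{0\}$.

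**Step 7.** *For this $S$, with $g=e_0$, $x_1=0$ and $z_n=V_nx_n$, the iterates do not converge strongly to $z=0$.*

Put $\omega_n=\|w_{n+1}-w_n\|$ and $\mu_n=\gamma_n(1-\sigma_n)+\beta_n\omega_n^2$. Note that $\omega_n=0$ for short $n$. Let $i<i'$ be consecutive elements of $E$, and sum $\mu_n$ over $J_i\cup\dots\cup J_{i'-1}$ using (2.3).

The short indices contribute at most $4\sum_m2^{-m}\Theta_{i+m}/\Lambda_m\le8a_i$. The index $n_i$ contributes at most $4b_i\le4\Lambda_0a_i$. For the other long indices we use $b_{i+m}c_{i,m}\le a_i$ and $Z_{i,m}\le2Z_{i,m-1}$. They contribute at most
$$2\sum_{m\ge1}b_{i+m}\frac{c_{i,m}^2}{Z_{i,m-1}^2}\le4a_i\sum_{m\ge1}\Big(\frac1{Z_{i,m-1}}-\frac1{Z_{i,m}}\Big)\le4a_i.$$
Hence, for every block $\mathcal B$ with $\min\mathcal B\ge\min E$,
$$\sum_{l\in\mathcal B}\mu(J_l)\le K_1:=2(12+4\Lambda_0).\tag{3.13}$$
The factor $2$ allows for the last element of $E$ preceding $\mathcal B$.

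All $x_n$ have nonnegative coordinates. Put $s_n=\langle x_n,w_n\rangle\ge0$ and $h_n=\operatorname{dist}(x_n,\mathbb Rw_n)$. Then $\langle x_n,w_{n+1}\rangle\ge s_n(1-\omega_n^2/2)-h_n\omega_n$. From $x_{n+1}=\alpha_ne_0+\beta_nx_n+\gamma_n\sigma_ns_nw_{n+1}$ we obtain
$$\alpha_n\langle e_0,w_{n+1}\rangle\le s_{n+1}-s_n+(\alpha_n+\mu_n)s_n+\beta_n\omega_nh_n,\tag{3.14}$$
$$h_{n+1}\le\beta_nh_n+\alpha_n+\beta_n\omega_ns_n.\tag{3.15}$$

Let $\chi=\exp(-\inf_l\gamma(J_l))<1$. Since $\prod_{n\in J_l}\beta_n\le\chi$, iterating (3.15) through a cell gives
$$h_{n_{l+1}}\le\chi h_{n_l}+a_l+\beta_{n_l}\omega_{n_l}s_{n_l}.$$
Let $\mathcal B$ be as in (3.13), and put $\delta=\sup\{\|x_n\|:n\ge n_{\min\mathcal B}\}$. The triangle inequality in $\ell^2$ yields
$$\Big(\sum_{l\in\mathcal B}h_{n_l}^2\Big)^{1/2}\le\frac{\delta+(\max_{l\in\mathcal B}a_l)^{1/2}+\delta\sqrt{K_1}}{1-\chi}.$$
The left side of (3.14) is nonnegative, and it equals $\alpha_n$ when $n\in J_i$ with $i\in E$. Summing (3.14) over the cells of $\mathcal B$ gives
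$$a(E\cap\mathcal B)\le(2+K_1)\delta+\sqrt{K_1}\Big(\sum_{l\in\mathcal B}h_{n_l}^2\Big)^{1/2}.$$
If $x_n\to0$, the right side tends to zero as $\min\mathcal B\to\infty$, so $E$ is negligible. This is false. Hence $x_n\not\to0$, which contradicts (ii), and (iii) follows. □

**Remark 3.2** The hypotheses of [14, Theorem 3.1] imply Assumption 2.1, and (1.4) implies the hypothesis of Corollary 3.4 below with $M=0$. That theorem is therefore a special case of Theorem 3.1. We do not need the rule (1.3), the conditions on $r_{n+1}-r_n$ and $\lambda_{n+1}-\lambda_n$, or the coercivity condition in [14, Assumption 2.8]. The necessity part concerns free selections. We make no necessity claim for selections restricted by (1.3).

If $\inf\gamma_n>0$, we may use the cells $J_i=\{i\}$, and $\theta_n$ is comparable to $\beta_n$. This gives the form stated in the introduction.

**Corollary 3.3** *Let $\inf\gamma_n>0$, and define negligible sets using $a_n=\alpha_n$. Then statement (i) of Theorem 3.1 holds if and only if $\alpha_n\to0$, $\sum\alpha_n=\infty$, and every non-negligible set $E$ satisfies*
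$$\sup_{n\in E}\frac{\beta_{n+m}}{\alpha_n}=\infty\ \text{ for some }m\ge0,\qquad\text{or}\qquad\sup_M\ \liminf_{n\in E}\sum_{m=0}^M\frac{\alpha_n}{\alpha_n+\beta_{n+m}}<\infty.$$

**Corollary 3.4** *Suppose that $\sum\alpha_n=\infty$ and $\alpha_n=o(\theta_n+\dots+\theta_{n+M})$ for some $M\ge0$. Then statement (i) of Theorem 3.1 holds.*

*Proof* We have $\sum\gamma_n\ge\sum\theta_n=\infty$, so a cell partition exists. Summing the hypothesis over $J_i$ gives $a_i=o(\Theta_i+\dots+\Theta_{i+M})$. Since the $\Theta_i$ are bounded, $a_i\to0$. The same relation shows that every infinite set satisfies (W1). □

In finite dimensions, the order of the anchoring and averaging steps no longer matters.

**Theorem 3.5** *Fix an integer $d\ge2$ and weights as in Theorem 3.1. Statement (i) of that theorem holds for all data with $\dim H_1=d$ if and only if $\sum\alpha_n=\infty$ and*

(W0) *$\theta(J^{(j)})\to\infty$ for every sequence of intervals with $\min J^{(j)}\to\infty$ and $\inf_j\alpha(J^{(j)})>0$.*

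*Proof* Assume the two conditions. Applying (W0) to singletons gives $\alpha_n\to0$. Fix $\varepsilon>0$. For large $n$, choose an interval $J$ ending at $n-1$ with $\varepsilon\le\alpha(J)\le2\varepsilon$. Then $\min J\to\infty$ as $n\to\infty$. By (3.4) and (W0), there are $l(n)\in J$ with $d_{l(n)}\to0$. Lemma 2.5(ii) and the compactness of $X$ give $\operatorname{dist}(x_{l(n)},\Gamma_0)\to0$.

By Lemma 2.5(i), $\operatorname{dist}(x_{l+1},\Gamma_0)\le\operatorname{dist}(x_l,\Gamma_0)+2R\alpha_l$. Hence $\limsup\operatorname{dist}(x_n,\Gamma_0)\le4R\varepsilon$. As $\varepsilon$ is arbitrary, $\limsup\langle g(z)-z,x_n-z\rangle\le0$. Now (3.3) and Lemma 2.3(ii) give $x_n\to z$.

Conversely, assume convergence in $\mathbb R^d$. The first example in Step 5 gives $\sum\alpha_n=\infty$. Let $e_0,e_1$ be orthonormal, and apply Lemma 2.6 to the three operators $0$, $\langle\cdot,e_0\rangle e_1$ and $\langle\cdot,e_1\rangle e_0$. Take $g=(e_0+e_1)/2$, $x_1=0$ and $w_1=e_0$.

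If $\gamma_n\ge\beta_n$, let $w_{n+1}$ be the element of $\{e_0,e_1\}$ other than $w_n$, and let $z_n=\langle x_n,w_n\rangle w_{n+1}$. Otherwise let $w_{n+1}=w_n$ and $z_n=0$. Since $\min\{\beta_n,\gamma_n\}\le\alpha_n+2\theta_n$, the numbers $s_n=\langle x_n,w_n\rangle\ge0$ satisfy
$$s_{n+1}\ge\tfrac12\alpha_n+\max\{\beta_n,\gamma_n\}s_n\ge\tfrac12\alpha_n+(1-2\alpha_n-2\theta_n)s_n.$$
By assumption $s_n\to0$. Given $\delta\in(0,\frac18)$, summation yields $\alpha(J)\le4\delta(1+2\theta(J))$ for all intervals with $\min J$ large. This implies (W0). □

Compactness of the values cannot be omitted, whatever the weights.

**Proposition 3.6** *For any weights as in Theorem 3.1, there is a test problem in $\ell^2$ for which some sequence (3.1) does not converge strongly to $z$. It satisfies Assumption 2.1, except that the values of $S$ are only required to be closed, bounded and convex.*

*Proof* By the first example in Step 5, we may assume that $\sum\alpha_n=\infty$. With $w$ as in Step 6, put
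$$f_n=\frac1{\sqrt2}\Big(e_0+w\Big(\frac\pi2+\frac14\sum_{l<n}\alpha_l\Big)\Big),\qquad V_n=\Big(1-\frac{\alpha_n}4\Big)\langle\cdot,f_n\rangle f_n.$$
Then $\|f_n\|=1$, $\|f_{n+1}-f_n\|\le\alpha_n/4$ and $f_n\rightharpoonup e_0/\sqrt2$. For $x\ne0$, each $\langle V_nx,x\rangle$ is less than $\|x\|^2$, and the upper limit is at most $\|x\|^2/2$. So Lemma 2.6 applies and $z=0$.

Take $g=e_0$, $x_1=e_0$ and $z_n=V_nx_n$. The numbers $s_n=\langle x_n,f_n\rangle$ satisfy $s_1=1/\sqrt2$ and
$$s_{n+1}\ge(1-\alpha_n)s_n+\Big(\frac1{\sqrt2}-\frac12\Big)\alpha_n.$$
Hence $s_n\ge\frac15$ for all $n$. □

We close with explicit weights that show the series test and the role of the order of the steps.

**Example 3.7** Let $\alpha_n=1/(4j)$ if $n=j^2$, and $\alpha_n=4^{-n}$ otherwise. In both cases below $\beta_n\le\frac14$, so $\gamma_n\ge\frac12$ and Corollary 3.3 applies. The squares form a non-negligible set, and every non-negligible set contains infinitely many squares.

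(a) Fix $s\in\mathbb R$. Let
$$\beta_{j^2+m}=\tfrac14\min\{1,(m+1)^s/j\},\qquad0\le m\le j,$$
and let $\beta_n=4^{-n}$ for all other $n$. For fixed $m\ge0$ we have $\beta_{j^2+m}/\alpha_{j^2}\to(m+1)^s$. So convergence holds for all data in all Hilbert spaces exactly when $\sum_m(1+(m+1)^s)^{-1}<\infty$, that is, when $s>1$. For these weights, no condition of the form $\alpha_n=o(\sum_{|m|\le M}\beta_{n+m})$ holds.

On the interval $\{j^2,\dots,(j+1)^2-1\}$, the ratio of the $\beta$-sum to the $\alpha$-sum tends to $\sum_m(m+1)^s$. By Theorem 3.5, convergence holds for all data in a given finite dimension $d\ge2$ exactly when $s\ge-1$.

(b) Let $\beta_n=\frac14$ at the indices $j^2+1$, and $\beta_n=4^{-n}$ elsewhere. Every non-negligible set satisfies (W1) with $m=1$, so the iteration always converges.

Now place the value $\frac14$ at the indices $j^2-1$, $j\ge2$, instead. Condition (W0) still holds, so convergence persists in finite dimensions. But $\beta_{j^2+m}/\alpha_{j^2}\to0$ for every $m\ge0$. Hence convergence fails for some test problem in $\ell^2$ with compact convex values.

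## 4 Conclusion

Under Assumption 2.1 and with free selections, we have replaced the sufficient conditions of Phuengrattana and Klanarong [14] on the weights by a necessary and sufficient one. The exact condition is (W0) with $\sum\alpha_n=\infty$ in each finite dimension $d\ge2$, and the strictly stronger condition (iii) of Theorem 3.1 in general Hilbert spaces. For mappings whose values are only closed, bounded and convex, no choice of weights guarantees strong convergence to the viscosity solution.
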